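# Short Proofs of Optimal Compression for Two-Field Entries in Fixed-Width Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table entry has two independent fields with known distributions, and should fit in a memory word of $L$ bits as often as possible. Rottenstreich and Cassuto constructed a coding scheme that is optimal among those using a prefix code, with non-empty codewords, in the first field. We give a short proof of their theorem from one counting lemma on sets of memory words. The lemma also solves the underlying design problem with no dynamic programming: a table of offsets, of linear size, is optimal among all uniquely decodable schemes, prefix or not. For two identically distributed fields that share a prefix code, we write the success probability as an alternating sum of squares. This gives a single recurrence for even and odd $L$, and lowers the design time for $n$ elements from $O(n^3 2^L L)$ to $O(n^2 2^L L)$.

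**Index Terms.** Data compression, fixed-width memories, prefix codes, enumerative coding.

## I. Introduction

Huffman coding [3] minimizes the average codeword length. In a memory made of $L$-bit words, however, what matters is whether an encoded entry fits in its word. The natural objective is then the probability $P_{success}$ that it does. For entries with two fields the dictionaries should also be small, growing with the sum of the two alphabet sizes and not with their product.

The main theorem of Rottenstreich and Cassuto [1, Theorem 6] states that a specific, efficiently computable pair of codes maximizes $P_{success}$ among the uniquely decodable schemes with a prefix code in the first field. Their proof studies the two codes separately. It introduces padding-invariant codes to obtain decodability, optimizes the first code against an arbitrary second code, reduces to monotone codes by an exchange argument, and then finds a second code that is best against every first code.

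We look instead at the *block* of memory words reserved for each value of the first field. Only the size of a block matters, because a block of $w$ words is best spent on the $w$ most probable values of the second field. This one observation supplies the upper bound, its attainment and unique decodability. Padding invariance, conditional optimization and the exchange argument all drop out of the proof.

Table I shows the idea on the distributions used as an example in [1], here with $L=3$. The first field has probabilities $(0.4,0.3,0.16,0.08,0.06)$ and the second has $(0.5,0.3,0.2)$. The prefix code $(0,10,11)$ reserves blocks of sizes $4,2,2$, and gives
$$P_{success}=0.4+0.3\cdot0.8+0.16\cdot0.8=0.768.$$
But blocks need not come from a prefix code. Intervals of sizes $3,3,2$ give $0.828$, and the decoder only has to know where each interval starts.

| Word | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
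|---|---|---|---|---|---|---|---|---|
| Blocks $4,2,2$ | (1,1) | (1,3) | (1,2) | unused | (2,1) | (2,2) | (3,1) | (3,2) |
| Blocks $3,3,2$ | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) | (3,1) | (3,2) |

*Table I. The entry represented by each word under two choices of blocks.*

It was left open in [1] whether any scheme with linear-size dictionaries can beat the prefix schemes. We show that intervals can, and that they always reach the largest success probability of any scheme.

*Paper organization.* Section II fixes the model. Section III proves the counting lemma, the main theorem of [1] (Theorem 2), and the optimality of intervals (Theorem 3). Section IV gives a shorter derivation of the other result of [1], the design of one prefix code for two identically distributed fields (Theorem 5). Section V concludes.

*Relevant prior work.* The problem was posed in [2] and solved for prefix first codes in [1]. We know of no proof of that theorem besides the authors' own. Our comparisons and statement numbers refer to the arXiv version of [1]. Construction 1 below is theirs, and the inequality in Lemma 1 is the count behind their Proposition 4, applied to arbitrary sets of words. Numbering elements by decreasing probability is the standard optimal method for coding without a prefix constraint [4]. Encoding an object as an offset plus a rank is the principle of enumerative coding [5]. Section IV takes from [1] the alternating order of lengths and the use of intervals of elements as states. That order is also the familiar decomposition of a threshold graph into dominating and isolated vertices [6]. For other speedups of dynamic programs for prefix codes, see [7]. No result of [1] is used in our proofs.

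## II. Model and Problem Formulation

### A. Definitions

An *entry* is a pair $(i,j)$ with $1\le i\le n_1$ and $1\le j\le n_2$. It has probability $p_iq_j$, where $p_1\ge\dots\ge p_{n_1}$ and $q_1\ge\dots\ge q_{n_2}$ are the distributions of the two fields. The entries with first element $i$ form *row* $i$. A *word* is a member of $\{0,1\}^L$, where $L\ge1$. We also read words as the integers $0,\dots,2^L-1$, most significant bit first.

**Definition 1 (Scheme).** A *scheme* $\Sigma$ maps each entry to a word or to the failure symbol $\perp$, and never maps two entries to the same word. Its success probability $P_{success}$ is the total probability of the entries mapped to words.

Unique decodability is thus part of the definition.

A *code* for a field gives distinct binary codewords to some or all of its elements. For two codes, the map $(\sigma_1,\sigma_2)$ sends $(i,j)$ to the concatenation $\sigma_1(i)\sigma_2(j)$, padded on the right with zeros to $L$ bits. It fails if a codeword is missing or if the concatenation is too long.

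In a *prefix code* no codeword begins with another. As in the algorithms of [1], its codewords have lengths from $1$ to $L$. Longer codewords would be useless, and the empty codeword is discussed after Theorem 2.

**Definition 2 (Prefix Scheme).** A scheme $\Sigma$ is a *prefix scheme* if there is a prefix code $\sigma_1$ such that $\Sigma(i,j)$ begins with $\sigma_1(i)$ whenever $\Sigma(i,j)\ne\perp$.

This class contains every uniquely decodable pair $(\sigma_1,\sigma_2)$ with $\sigma_1$ a prefix code.

### B. Weights

The *weight* of an element under a prefix code is the number of words that begin with its codeword. It is $2^{L-\ell}$ for a codeword of length $\ell$, and $0$ for an element with no codeword. So weights lie in
$$A=\{0\}\cup\{1,2,4,\dots,2^{L-1}\}.$$
We recall Kraft's inequality [8] in these terms, with its usual proof.

**Property 1.** *A vector $w\in A^n$ is the weight vector of a prefix code if and only if $\sum_i w_i\le 2^L$.*

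*Proof.* No word begins with two different codewords, so the condition is necessary. Conversely, place consecutive intervals of the non-zero sizes $w_i$, largest first, starting at $0$. Each starts at a multiple of its own size, so it consists of all the words with a certain prefix. Since the intervals are disjoint, these prefixes form a prefix code. ∎

## III. Optimal Entry Coding by Blocks of Words

### A. Filling blocks

Let $Q(a)=\sum_{j\le\min(a,n_2)}q_j$, and for a vector $w$ of $n_1$ non-negative integers let
$$V(w)=\sum_{i=1}^{n_1}p_i\,Q(w_i).$$
Let $B_1,\dots,B_{n_1}$ be disjoint sets of words, called *blocks*, of sizes $w_1,\dots,w_{n_1}$. A map *fills* the blocks if, for some ordering of each block, it sends $(i,j)$ to the $j$th word of $B_i$ when $j\le w_i$, and to $\perp$ otherwise.

**Lemma 1.** *A scheme that maps each row $i$ into $B_i\cup\{\perp\}$ has $P_{success}\le V(w)$. A map that fills the blocks is a scheme with $P_{success}=V(w)$.*

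*Proof.* At most $w_i$ entries of row $i$ succeed, and they have total probability at most $p_iQ(w_i)$ because $q$ is non-increasing. A map that fills the blocks attains this value in every row. It uses no word twice, since the blocks are disjoint. ∎

### B. An optimal prefix scheme

We now state the construction to which the main theorem of [1] refers.

**Construction 1 ([1]).** Let $\hat\sigma_2(j)$ be the binary expansion of $j-1$, least significant bit first, with no trailing zeros. In particular, $\hat\sigma_2(1)$ is empty. For $0\le N\le2^L$ and $1\le k\le n_1$ compute
$$F(0,N)=0,\qquad F(k,N)=\max_{a\in A,\ a\le N}\big[F(k-1,N-a)+p_kQ(a)\big].\tag{1}$$
Trace the maximizing choices back from $F(n_1,2^L)$, with ties broken arbitrarily, to get a vector $\hat w$. Let $\hat\sigma_1$ be any prefix code with weights $\hat w$, and output $(\hat\sigma_1,\hat\sigma_2)$.

Note that
$$\hat\sigma_2(j)\text{ has at most }t\text{ bits}\iff j\le 2^t.\tag{2}$$
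Hence $Q(2^{L-\ell})$ is the probability that the second codeword fits after $\ell$ bits. That is how this factor is written in [1, Algorithm 1], so (1) is exactly that algorithm applied to $\hat\sigma_2$.

**Theorem 2 ([1, Theorem 6]).** *For all $p$, $q$ and $L$, Construction 1 gives a prefix scheme whose success probability is the largest among all prefix schemes.*

*Proof.* Unrolling (1) shows that $\hat w$ maximizes $V$ over the vectors in $A^{n_1}$ with sum at most $2^L$. By Property 1 these are the weight vectors of prefix codes, and in particular $\hat\sigma_1$ exists.

A prefix code with weights $w$ defines disjoint blocks of sizes $w_i$: the block $B_i$ holds the words that begin with the codeword of $i$. By Lemma 1, every prefix scheme using this code has $P_{success}\le V(w)\le V(\hat w)$.

Suppose that $\hat\sigma_1(i)$ leaves $t$ bits free. By (2), the entry $(i,j)$ fits exactly when $j\le2^t=\hat w_i$. After padding, those $t$ bits are the $t$-bit expansion of $j-1$ in reverse. So Construction 1 fills the blocks of $\hat\sigma_1$, and by Lemma 1 it is a scheme with $P_{success}=V(\hat w)$. ∎

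*Remark.* One may also count the code whose only codeword is empty as a prefix code. Then $2^L$ is added to $A$, and the same proof applies. The construction does need this extra choice in that case. For $n_1=L=1$ and $q$ uniform on three elements, the empty codeword gives $2/3$ and a one-bit codeword gives $1/3$.

*Time Complexity.* We count arithmetic operations. With $Q$ tabulated, solving (1) takes $O(n_2+n_12^LL)$ of them. If $2^L\ge4n_1n_2$, fixed-length codes already fit every entry. The bound is therefore polynomial in $n_1,n_2$ on all non-trivial instances.

### C. An optimal scheme without the prefix restriction

Recurrence (1) is needed only because a prefix code forces the block sizes into $A$. With arbitrary sizes, sorting is enough.

**Construction 2.** Let $T$ consist of the $\min(2^L,n_1n_2)$ most probable entries, with ties broken arbitrarily. Let $w_i$ be the number of them in row $i$, and let $o_i=w_1+\dots+w_{i-1}$. Define
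$$\Sigma(i,j)=\begin{cases}o_i+j-1,& j\le w_i,\\ \perp,& j>w_i.\end{cases}$$

**Theorem 3.** *For all $p$, $q$ and $L$, Construction 2 has the largest success probability among all schemes. Apart from the two ordered lists of elements, its encoder and decoder store only $n_1+1$ integers of $L+1$ bits each.*

*Proof.* No scheme succeeds on more than $2^L$ entries, so none exceeds $\Pr(T)$. Row $i$ of $T$ has probability at most $p_iQ(w_i)$, so $\Pr(T)\le V(w)$. Construction 2 fills the disjoint intervals $[o_i,o_{i+1})\subseteq[0,2^L)$, and therefore attains $V(w)$ by Lemma 1.

The offsets $o_1,\dots,o_{n_1+1}$ determine the encoder. To decode a stored word $b$, find the $i$ with $o_i\le b<o_{i+1}$ and return $(i,b-o_i+1)$. ∎

The dictionary has $O(n_1+n_2)$ cells, as required in [1, Definition 4], although the scheme is in general not a concatenation of two codewords.

*Time Complexity.* The design sorts $n_1n_2$ products. Decoding takes one binary search and one subtraction.

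**Example 1.** For the instance of Table I, recurrence (1) gives $\hat w=(4,2,2,0,0)$, so the best prefix scheme has $P_{success}=0.768$. Construction 2 gives $w=(3,3,2,0,0)$ and $P_{success}=0.828$. The prefix restriction can thus cause a strict loss even among schemes with linear-size dictionaries.

## IV. Optimal Entry Coding with a Shared Code

Now let both fields have the distribution $p_1\ge\dots\ge p_n$ and use the same prefix code $\sigma$. The map $(\sigma,\sigma)$ is always a scheme, since two codewords can be read off from the left of a word. We assume $L\ge2$, as otherwise no entry fits. A codeword of length $L$ is useless here, so the length $\ell_i$ of element $i$ lies in $\{1,\dots,L-1,\infty\}$, where $\infty$ means no codeword. For independent $X,Y$ drawn from $p$,
$$P_{success}=\Pr(\ell_X+\ell_Y\le L).$$

### A. Two observations

**Property 2.** *Some optimal shared code has $\ell_1\le\dots\le\ell_n$.*

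*Proof.* Let $\ell^*$ be the non-decreasing rearrangement of an optimal length vector $\ell$. It is realized by the same codewords. For each $t$ we have $\Pr(\ell_X\le t)\le\Pr(\ell^*_X\le t)$, because the two events contain equally many elements and the second contains the most probable ones. Conditioning on $Y$ and then on $X$ gives
$$\Pr(\ell_X+\ell_Y\le L)\le\Pr(\ell^*_X+\ell_Y\le L)\le\Pr(\ell^*_X+\ell^*_Y\le L).\qquad∎$$

List each possible length once, from the outside in:
$$(\lambda_0,\lambda_1,\dots,\lambda_{L-1})=(\infty,\,1,\,L-1,\,2,\,L-2,\,\dots).$$
Thus $\lambda_{2t-1}=t$ and $\lambda_{2t}=L-t$ for $t\ge1$. An element of length $\lambda_r$ has *rank* $r$. Let $I_r$ be the set of elements of rank at least $r$, and write $P(I)=\sum_{i\in I}p_i$.

**Lemma 4.** *Every shared code satisfies*
$$P_{success}=\sum_{r=1}^{L-1}(-1)^{r-1}P(I_r)^2.\tag{3}$$

*Proof.* Let $m$ be the smaller of the ranks of $X$ and $Y$. If $m=0$, the entry fails. If $m=2t-1$, one length is $t$ and the other is at most $L-t$, so the entry fits. If $m=2t>0$, one length is $L-t$ and the other exceeds $t$, so the entry fails. The indicator of success is therefore $\sum_{r=1}^{m}(-1)^{r-1}$. Take expectations, using $\Pr(m\ge r)=P(I_r)^2$. ∎

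### B. A single recurrence for the optimal code

Let $c_0=0$ and $c_r=2^{L-\lambda_r}$ for $r\ge1$ be the weights of the ranks. We define $G(r,I,N)$ for intervals $I$ of elements. If $N<0$ or $r=L$, let $G=-\infty$. Otherwise let $G(r,\emptyset,N)=0$, and for $I\neq\emptyset$ let
$$G(r,I,N)=\max\begin{cases}G(r,\ I\setminus\{\min I\},\ N-c_r),\\ G(r,\ I\setminus\{\max I\},\ N-c_r),\\ G(r+1,\ I,\ N)+(-1)^rP(I)^2.\end{cases}\tag{4}$$

**Theorem 5.** *For two independent, identically distributed fields with $n$ elements and any $L\ge2$, the largest success probability of a shared prefix code is $G(0,[1,n],2^L)$. An optimal code can be found in $O(n^22^LL)$ arithmetic operations.*

*Proof.* A *run* is a sequence of choices in (4) that leads from $(0,[1,n],2^L)$ to an empty interval while keeping $N\ge0$ and $r<L$. Its *gain* is the sum of the terms $(-1)^rP(I)^2$ that it collects. By definition, $G(0,[1,n],2^L)$ is the largest gain of a run.

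Given a run, assign rank $r$ to the elements removed at stage $r$. Their weights sum to at most $2^L$, so by Property 1 a prefix code has these ranks. The run enters stage $r\ge1$ with the interval $I_r$ and collects $(-1)^{r-1}P(I_r)^2$ on doing so. For a stage that it never enters, $I_r$ is empty. By (3), the gain of the run is the success probability of the code.

Conversely, take an optimal code as in Property 2. For $r\ge1$ the lengths $\lambda_r,\dots,\lambda_{L-1}$ form a set of consecutive integers, so $[1,n]=I_0\supseteq I_1\supseteq\cdots$ are nested intervals. Each is obtained from the one before by removing end elements. The ranks of this code therefore come from a run.

There are $O(n^22^LL)$ states with three choices each, and every choice shrinks $I$ or increases $r$. Each $P(I)$ is a difference of two tabulated partial sums. Evaluating (4) and tracing a best run thus takes the stated time. ∎

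Recurrence (4) takes the place of the two recurrences of [1, Theorems 8 and 9], which are written for even $L$ and have up to $n+1$ choices per state.

**Example 2.** The shared-code example of [1] has $L=6$. Elements of total probability $0.8$ get length $2$, and elements of total probability $0.15$ get length $4$. Here $(\lambda_1,\dots,\lambda_5)=(1,5,2,4,3)$, so (3) reads
$$P_{success}=0.95^2-0.95^2+0.95^2-0.15^2+0=0.88.$$

## V. Conclusion

For two independent fields, designing a scheme amounts to dividing the $2^L$ words among the values of the first field. Block sizes that are powers of two give the theorem of Rottenstreich and Cassuto. Arbitrary sizes give the optimum over all schemes, still with linear-size dictionaries. For a prefix code shared by identically distributed fields, one identity reduces the design to a three-way recurrence. We have not treated a shared code for different distributions, or entries with more than two fields.

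## References

[1] O. Rottenstreich and Y. Cassuto, "Optimal compression for two-field entries in fixed-width memories," arXiv:1701.02900, 2017. Journal version in *IEEE Trans. Inf. Theory*, 2018.

[2] O. Rottenstreich, A. Berman, Y. Cassuto, and I. Keslassy, "Compression for fixed-width memories," in *Proc. IEEE ISIT*, 2013.

[3] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, no. 9, 1952.

[4] I. Kontoyiannis and S. Verdú, "Lossless data compression at finite blocklengths," arXiv:1212.2668, 2012.

[5] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, no. 1, 1973.

[6] V. Chvátal and P. L. Hammer, "Aggregation of inequalities in integer programming," *Ann. Discrete Math.*, vol. 1, 1977.

[7] M. Golin, X. Xu, and J. Yu, "A generic top-down dynamic-programming approach to prefix-free coding," arXiv:0809.4577, 2008.

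[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
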